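# Component Counting for the Bias of the MST Entropy Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hero, Ma and Michel bounded the bias of the minimal spanning tree (MST) estimator of $\int f^\alpha$ by $O(n^{-1/(d+1)})$, for $d\ge2$, edge power $1\le\gamma<d$, and densities on $[0,1]^d$ obeying a bounded variation condition. We give a short self-contained proof by counting connected components. It needs no subadditive limit theorem, dual functional, block density approximation or optimization of cell size. It gives the faster rate $O(n^{-1/d}\ln^3n)$ for every density that is bounded away from zero on the cube and has mean oscillation $O(h)$ on balls of radius $h$. This contains the original theorem, whose variation condition, as written, admits only the uniform density. A supplement gives rates for densities that may vanish, under the same oscillation condition on a power of $f$. We also show that the original statement for abstract quasi-additive functionals holds for $\gamma\le d^2/(d+1)$ and is false for larger $\gamma$.

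## 1 Entropy and Spanning Trees

A sample $\mathcal Z_n=\{Z_1,\dots,Z_n\}$ is drawn independently from a density $f$ on $Q=[0,1]^d$. After normalization, the power-weighted length of its MST estimates $\int f^\alpha$, and hence the Rényi entropy of $f$. Hero, Ma and Michel [1] proposed this estimator for image retrieval. Their main theorem [1, Prop. 3] bounds its bias, and is derived from a statement about quasi-additive functionals [1, Prop. 9].

The method of [1] is to partition the cube and apply in each cell the rate theorem for uniform samples of Redmond and Yukich [2, 3]. Hero, Costa and Ma [4] and Koo and Lee [5] used the same method for Hölder densities. To our knowledge these are the closest earlier proofs.

Our proof has three steps:

1. write the MST length as an integral over $r$ of the number of components of the graph joining points at distance at most $r$;
2. raise the intensity of the points level by level, so that a new point sees an exactly homogeneous process out to the nearest level surface of $f$;
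3. show that points beyond distance $h$ alter the effect of the new point with average probability $O(r/h)$.

Step 1 is classical, and was used for random Euclidean trees by Avram and Bertsimas [6]. Studying the MST through the effect of one added point goes back to Kesten and Lee [7]. Chatterjee and Sen [8] and Lachièze-Rey, Peccati and Yang [9] made that approach quantitative using two-arm estimates from percolation. Step 3 is a surface-to-volume count of boundary clusters, in the spirit of Aizenman, Kesten and Newman [10] and Burton and Keane [11]; see also [12]. The simplification comes from Step 2. It calls for a two-arm estimate only on average over the intensity, and that estimate takes one paragraph.

## 2 Probabilistic Framework

Throughout, $d\ge2$, $0<\gamma<d$, and
$$\alpha=\frac{d-\gamma}{d},\qquad \nu=\alpha-\frac1d .$$
For finite $F\subset Q$ let $L(F)$ be the minimum of $\sum_e|e|^\gamma$ over spanning trees of $F$, with $L(\emptyset)=0$. The bias, normalized as in [1, Prop. 9], is
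$$b_n(f)=n^{-\alpha}EL(\mathcal Z_n)-\beta\int_Qf^\alpha(x)\,dx. \tag{1}$$
Here $\beta=\beta(d,\gamma)>0$ is the MST constant, whose existence is part of what we prove.

### 2.1 Measures of Variation

The total variation of $g$ is defined in [1, (50)] through the sums $\sum_i|g(z_i)-g(z_{i-1})|$, taken over all countable sets $\{z_1,z_2,\dots\}\subset Q$. Denote it by $V(g)$.

Finiteness of $V(g)$ is very restrictive. If $g$ is not almost everywhere constant, there are $a<b$ for which $\{g\le a\}$ and $\{g\ge b\}$ are both infinite. A countable set with infinitely many points in each has an infinite sum, however it is enumerated. Hence, for a density,
$$V(f^\alpha)<\infty\quad\Longrightarrow\quad f=1\ \text{ a.e. on }Q. \tag{2}$$

Since the theorem was intended for non-uniform densities, we work in a much larger class. Let $B(x,h)$ be the open ball and let $\operatorname{osc}$ denote supremum minus infimum. A measurable $g$ belongs to $\mathcal V$ if, for some finite $v$,
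$$\int_Q\operatorname{osc}\big(g;B(x,h)\cap Q\big)\,dx\le vh\qquad\text{for all }h>0. \tag{3}$$
This is a form of Keller's generalized bounded variation [13]. Members of $\mathcal V$ are bounded, as one sees by taking $h>\sqrt d$. The class contains Lipschitz functions and indicators of convex sets, and is closed under sums and products.

## 3 Bias Convergence Rates

The theorem of [1] is contained in the following statement.

**Proposition 1** *Assume $d\ge2$, $1\le\gamma<d$ and $V(f^\alpha)<\infty$. Then $b_n(f)=o(n^{-1/(d+1)})$.*

Thus $|b_n(f)|\le Kn^{-1/(d+1)}(1+o(1))$ for every $K>0$, including the rate constant of [1]. The conditions imposed there on $f^\nu$ and $f^{\alpha-1/2}$ are not needed. By (2), Proposition 1 is a special case of the next result, which is proved in Appendix A.

**Proposition 2** *Assume $d\ge2$, $0<\gamma<d$, $f\in\mathcal V$ and $\inf_Qf>0$. Then*
$$b_n(f)=O\big(n^{-1/d}\ln^3n\big).$$

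### 3.1 Extension to Densities That Vanish

The following supplement is proved in Appendix B.

**Proposition 3** *Assume $d\ge2$, $0<\gamma<d$, and $f^q\in\mathcal V$ for some $q>0$ with $q\ge\nu$. Then*
$$b_n(f)=O\big(n^{-\alpha/(1+qd)}\ln^3n\big).$$
*In particular, if $\gamma<d-1$ and $f^\nu\in\mathcal V$, then $b_n(f)=O(n^{-1/d}\ln^3n)$.*

One might repair the definition of $V$ by allowing only coordinatewise increasing sequences, which gives Arzelà's variation. A function of finite Arzelà variation is a difference of two bounded coordinatewise increasing functions. Each such function $g$ lies in $\mathcal V$: after extending it by projection onto $Q$, its oscillation is at most $g(x+h\mathbf 1)-g(x-h\mathbf 1)$, whose integral is $O(h)$.

Suppose the three variation conditions of [1] hold in this weaker sense. Proposition 3 covers $\gamma<d-1$. Proposition 2 covers $\gamma>d/2$, since boundedness of $f^{\alpha-1/2}$ on $Q$ then gives $\inf_Qf>0$. So the rate of [1] persists for all $(d,\gamma)\ne(2,1)$.

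For $(d,\gamma)=(2,1)$ it persists if $f$ is bounded away from zero on $\{f>0\}$, since any $q>0$ is then allowed. Without that assumption we obtain only $O(n^{-1/4}\ln^3n)$ under the weakened conditions.

### 3.2 Extension to Quasi-additive Functionals

The axioms used in [1, Prop. 9] are recalled in Appendix C, where we prove the following.

**Proposition 4** *Assume $d\ge2$, $1\le\gamma<d$ and $V(f^\alpha)<\infty$. Replace the MST length in (1) by any continuous quasi-additive functional $L$ of order $\gamma$ with the add-one bound. Then, for a constant $\beta$ depending on $L$,*
$$b_n(f)=O\big(n^{-1/d}+n^{-\alpha}\big).$$
*This is $O(n^{-1/(d+1)})$ when $\gamma\le d^2/(d+1)$. For each larger $\gamma<d$ there is such a functional for which the rate $n^{-1/(d+1)}$ fails.*

Unlike Propositions 2 and 3, this result relies on (2) and says nothing about non-uniform densities.

### 3.3 Comparison of Proofs

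- The partition proof rests on subadditivity and continuity of the MST, a superadditive boundary-rooted dual, closeness of the two in mean, the add-one bound, and the uniform rate theorem. It then estimates fractional binomial moments, approximates $f$ by a block density, and balances two errors. Appendix A uses none of these results. Its outside inputs are Kruskal's algorithm and basic properties of the Poisson process.
- In [1, (53)] a bound for samples from a block density is applied to a sample from $f$. The final bound there also contains a term $n^{-(d-\gamma)/(d+1)}$, which exceeds the stated rate when $\gamma>d-1$. Neither difficulty arises here.
- For Lipschitz $f$ and $\gamma<d-1$, the partition method gives the rate $n^{-\alpha/(d(1+\alpha))}$ for a broad class of functionals [5, Thm. 4]. For the MST, up to logarithms, we obtain $n^{-\alpha/(d+1)}$, and $n^{-1/d}$ if also $\inf_Qf>0$.

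## 4 Conclusion

The MST bias bound of [1] follows from one counting inequality for components that reach the boundary of a ball. The same argument gives the rate $n^{-1/d}\ln^3n$ for densities in $\mathcal V$ bounded away from zero. We have not optimized the logarithmic factor, and we have not re-examined the separate analysis of plug-in estimators in [1].

## Appendix A

This appendix proves Proposition 2. Constants $C$ may change from line to line. They depend only on $d$ and $\gamma$ in A.1–A.3, and also on $f$ afterwards. We write $dr^\gamma$ for $\gamma r^{\gamma-1}dr$, and $\wedge,\vee$ for minimum and maximum.

### A.1 Component Counts

Given a locally finite $F\subset\mathbf R^d$, join points at distance at most $r$. Let $K_r(F)$ be the number of components, and set
$$D_r(x,F)=1-\#\{\text{components with a point within distance } r \text{ of }x\}.$$
For finite $F$ this equals $K_r(F\cup\{x\})-K_r(F)$. Points in different components are more than $r$ apart. Packing balls of radius $r/2$ therefore gives $1-3^d\le D_r\le1$.

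By Kruskal's algorithm, the MST of a nonempty $F\subset Q$ has exactly $K_r(F)-1$ edges longer than $r$. Hence
$$L(F)=\int_0^{\sqrt d}\big(K_r(F)-1\big)\,dr^\gamma. \tag{4}$$

For $r\le\sqrt d$, cut $Q$ into $\lceil2\sqrt d/r\rceil^d$ equal cubic cells. Each has volume at least $cr^d$, where $c=(3\sqrt d)^{-d}$. Adding a point to every empty cell makes the graph connected, and each addition changes $K_r$ by at most $3^d$. So
$$E|K_r(F)-1|\le Cr^{-d}e^{-ctr^d} \tag{5}$$
if $F$ is a Poisson process on $Q$ with intensity at least $t$, or if $F=\mathcal Z_n$ and $nf\ge t$ on $Q$.

Let $\Pi$ be a unit Poisson process on $\mathbf R^d\times(0,\infty)$. For a function or constant $\lambda\ge0$, the set
$$P_\lambda=\{x:(x,t)\in\Pi\text{ for some }t<\lambda(x)\}$$
is Poisson with intensity $\lambda$. Functions on $Q$ are extended by zero.

Let $\lambda$ be bounded with bounded support. Let $G$ be a measurable function of finite sets, with bounded one-point increments and $G(\emptyset)=0$. Inserting the points in order of their heights $t$ gives
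$$EG(P_\lambda)=\iint_{0<t<\lambda(x)}E\big[G(P_{\lambda\wedge t}\cup\{x\})-G(P_{\lambda\wedge t})\big]\,dx\,dt. \tag{6}$$
The expected sum of the increments is evaluated here by the Mecke equation [14, Ch. 4]: $E\sum_{z\in\Pi}\psi(z,\Pi\setminus\{z\})=\int E\psi(z,\Pi)\,dz$ whenever $\int E|\psi(z,\Pi)|\,dz<\infty$.

### A.2 Influence of Distant Points

Call $x$ *undecided* at range $h$ if some locally finite $F$ agreeing with $P_t$ on $B(x,h)$ has $D_r(x,F)\ne D_r(x,P_t)$. Every possible value of $D_r$ is attained by a finite $F$, so this event is a countable union of semialgebraic conditions on the points in the ball, and is measurable.

Its probability $p_r(t,h)$ does not depend on $x$ and is nonincreasing in $h$. By scaling, $p_r(t,h)=p_1(tr^d,h/r)$.

**Lemma 1** *For $r,T,t,\delta>0$ and $h\ge0$,*
$$\int_0^Tp_r(s,h)\,ds\le\frac{CTr}{r\vee h}, \tag{7}$$
$$\int_0^\delta p_r(t,h)\,dr^\gamma\le\frac{C\delta^{\gamma+1}}{\delta\vee h}. \tag{8}$$

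*Proof*

Since $p_r\le1$, we may assume $h\ge4r$ in (7). Put $W=B(0,h/2)$ and $W'=B(0,h/2-r)$. For finite $F\subset W$, let $G(F)$ count the components that meet the shell $W\setminus W'$. Adding a point of the shell raises $G$ by at most one. Adding a point of $W'$ cannot raise it.

Suppose $x\in W'$ is undecided at range $h$ for $P_s$. Since $W\subset B(x,h)$, some addition of points outside $W$ changes $D_r(x,P_s\cap W)$. These points are not neighbors of $x$, so they must join two components of $P_s\cap W$ adjacent to $x$. Both components then have a neighbor outside $W$, so both meet the shell. Adding $x$ merges them and lowers $G$ by at least one. By (6),
$$0\le EG(P_T\cap W)\le T\,|W\setminus W'|-|W'|\int_0^Tp_r(s,h)\,ds.$$
As $|W\setminus W'|/|W'|\le Cr/h$, this proves (7).

For $r\le\delta$ we have $p_r(t,h)\le p_1(tr^d,h/\delta)$. Substituting $s=tr^d$ and using (7),
$$\int_{\delta/2}^\delta p_r(t,h)\,dr^\gamma\le\frac{C\delta^\gamma}{t\delta^d}\int_0^{t\delta^d}p_1(s,h/\delta)\,ds\le\frac{C\delta^{\gamma+1}}{\delta\vee h}.$$
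Summing over $\delta,\delta/2,\delta/4,\dots$ gives (8). □

### A.3 Comparison with the Homogeneous Process

For bounded $\lambda\ge0$ on $Q$ define
$$\kappa_r(t)=\int_0^tED_r(0,P_s)\,ds=r^{-d}\kappa_1(tr^d),\qquad \mathcal E_r(\lambda)=EK_r(P_\lambda)-\int_Q\kappa_r(\lambda(x))\,dx.$$
Let $\rho(x,t)$ be the largest $h\ge0$ such that $B(x,h)\subset Q$ and either $\lambda\ge t$ throughout this ball or $\lambda\le t$ throughout it. If $t<\lambda(x)$, then $P_{\lambda\wedge t}$ and $P_t$ agree on $B(x,\rho(x,t))$. Thus (6), with $G=K_r$, gives
$$\begin{aligned}|\mathcal E_r(\lambda)|&=\Big|\iint_{0<t<\lambda(x)}E\big[D_r(x,P_{\lambda\wedge t})-D_r(x,P_t)\big]\,dx\,dt\Big|\\&\le3^d\int_Q\int_0^{\sup\lambda}p_r(t,\rho(x,t))\,dt\,dx.\end{aligned} \tag{9}$$

First apply this with $\lambda=sr^{-d}1_Q$, for fixed $s$. Then $\rho$ is the distance to $\partial Q$, so (7) and dominated convergence give $r^d\mathcal E_r(\lambda)\to0$ as $r\to0$. That is, $\kappa_1(s)=\lim_{r\to0}r^dEK_r(P_\lambda)$. By (5) and scaling,
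$$0\le\kappa_r(t)\le Cr^{-d}e^{-ctr^d}\qquad(r>0,\ t\ge0). \tag{10}$$
Also $\kappa_r(t)\le t$, and $\kappa_1(s)/s\to1$ as $s\to0$. Therefore $\beta=\int_0^\infty\kappa_r(1)\,dr^\gamma$ is finite and positive, and by scaling
$$\int_0^\infty\kappa_r(t)\,dr^\gamma=\beta t^\alpha. \tag{11}$$

### A.4 Proof of Proposition 2

Let $n$ be large, and set
$$\lambda=nf,\qquad M=\sup_Q f,\qquad \varepsilon=\Big(\frac{\ln n}{cn\inf_Q f}\Big)^{1/d}.$$
By (4) and (11),
$$n^\alpha b_n(f)=\int_0^\infty\Big(EK_r(\mathcal Z_n)-1-\int_Q\kappa_r(\lambda(x))\,dx\Big)\,dr^\gamma.$$

For $r>\varepsilon$, the integrand is $O(r^{-d}/n)$ by (5) and (10). These radii contribute $O(\varepsilon^{\gamma-d}/n)=O(\varepsilon^\gamma)$.

For $r\le\varepsilon$, note that $P_\lambda$ has the law of $\mathcal Z_N$, where $N$ is an independent Poisson variable of mean $n$. Replacing $\mathcal Z_n$ by $P_\lambda$ therefore changes $EK_r$ by at most $3^dE|N-n|\le3^d\sqrt n$. Applying (9) and (8), with $t=nu$, we get
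$$n^\alpha|b_n(f)|\le C\sqrt n\,\varepsilon^\gamma+Cn\varepsilon^{\gamma+1}\int_Q\int_0^M\frac{du\,dx}{\varepsilon\vee\rho(x,nu)}. \tag{12}$$

If $\rho(x,nu)<h$, then either $x$ is within $h$ of $\partial Q$, or $u$ lies between the infimum and supremum of $f$ on $B(x,h)$. By (3), the set $S_h$ of such pairs in $Q\times(0,M)$ has measure at most $C(h\wedge1)$. Hence
$$\int_Q\int_0^M\frac{du\,dx}{\varepsilon\vee\rho(x,nu)}=\int_\varepsilon^\infty|S_h|\,\frac{dh}{h^2}\le C\ln n. \tag{13}$$
Finally, $\sqrt n\le n\varepsilon$ because $d\ge2$, and $n\varepsilon^{\gamma+1}\le Cn^{\alpha-1/d}\ln^2n$. So (12) gives $|b_n(f)|\le Cn^{-1/d}\ln^3n$. This proves Proposition 2, and with it Proposition 1. □

## Appendix B

This appendix proves Proposition 3. Constants may also depend on $q$. Let $n$ be large, and put
$$\lambda=nf,\qquad M=\sup_Q f,\qquad\Lambda=c^{-1}\ln n,\qquad\delta(u)=\Big(\frac{\Lambda}{nu}\Big)^{1/d},\qquad\varepsilon=\delta(M).$$

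### B.1 Poisson Samples

For $\varepsilon<r\le\sqrt d$, we fill in the regions of low intensity up to the level $T=\Lambda r^{-d}<nM$. Write $\lambda_t=\lambda\vee t1_Q$. Inserting the new points in order of height, as in (6), gives
$$\mathcal E_r(\lambda_T)-\mathcal E_r(\lambda)=\iint_{x\in Q,\ \lambda(x)<t<T}E\big[D_r(x,P_{\lambda_t})-D_r(x,P_t)\big]\,dx\,dt.$$
The two processes in the integrand agree on $B(x,\rho(x,t))$. Also $|\mathcal E_r(\lambda_T)|\le1+Cr^{-d}/n\le C$, by (5) and (10). Using (9) for $r\le\varepsilon$, we conclude that for all $r\le\sqrt d$,
$$|\mathcal E_r(\lambda)|\le C+3^d\int_Q\int_0^{nM\wedge\Lambda r^{-d}}p_r(t,\rho(x,t))\,dt\,dx.$$

By (4), (10) and (11),
$$EL(P_\lambda)-\beta\int_Q\lambda^\alpha=\int_0^{\sqrt d}\mathcal E_r(\lambda)\,dr^\gamma+O(1).$$
The level $t=nu$ occurs in the bound on $\mathcal E_r$ only when $r\le\delta(u)$. So (8) gives
$$\Big|EL(P_\lambda)-\beta\int_Q\lambda^\alpha\Big|\le C+C\int_Q\int_0^M\frac{n\,\delta(u)^{\gamma+1}}{\delta(u)\vee\rho(x,nu)}\,du\,dx. \tag{14}$$

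Split the integral at $u_0=n^{-1/(1+qd)}$. For $u<u_0$, the integrand is at most $n\delta(u)^\gamma$, whose integral is at most $C\Lambda(nu_0)^\alpha$. For $u\ge u_0$, it is at most
$$\frac{\Lambda^2n^\nu u^{\nu-1}}{\varepsilon\vee\rho}\le\frac{\Lambda^2n^\nu u_0^{\nu-q}u^{q-1}}{\varepsilon\vee\rho}=\Lambda^2(nu_0)^\alpha\frac{u^{q-1}}{\varepsilon\vee\rho}.$$
Since $f^q\in\mathcal V$, the set $S_h$ has mass at most $C(h\wedge1)$ under $u^{q-1}du\,dx$. The calculation (13) therefore applies to this measure too. Thus the right side of (14) is $O((nu_0)^\alpha\ln^3n)$.

### B.2 Samples of Fixed Size

Let $\ell_k=EL(\mathcal Z_k)$, and take the cells used for (5). Mark one sample point in each occupied cell. For each pair of cells joined by an edge, also mark both ends of one such edge. At most $Cr^{-d}$ points are marked.

The points in a cell form a clique, so deleting an unmarked point leaves $K_r$ unchanged. By exchangeability,
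$$|EK_r(\mathcal Z_k)-EK_r(\mathcal Z_{k-1})|\le C\big(1\wedge (r^{-d}/k)\big).$$
By (4), and since $\ell_0=\ell_1=0$, we get $|\ell_k-\ell_{k-1}|\le Ck^{\alpha-1}$ for all $k\ge1$. Summing,
$$|\ell_k-\ell_n|\le C|k^\alpha-n^\alpha|\le Cn^{\alpha-1}|k-n|. \tag{15}$$
Hence $|EL(P_\lambda)-\ell_n|\le Cn^{\alpha-1/2}$. Since $q\ge\nu$, we have $\alpha/(1+qd)\le1/d\le1/2$, so this error is $O((nu_0)^\alpha)$. Dividing by $n^\alpha$ proves Proposition 3. □

## Appendix C

This appendix proves Proposition 4. Let $\mathcal U_n$ be a uniform sample in $Q$. Given a finite $F\subset Q$ and the partition into $m^d$ equal cubes, let $F_i$ be the part of $F$ in the $i$-th cube, rescaled to $Q$. The assumptions of [1] are that $L$ has a dual $L^*$ with the following properties.

- Both vanish on $\emptyset$, and each changes by at most $Ck^\alpha$ when $k$ points are added.
- $L(F)\le m^{-\gamma}\sum_iL(F_i)+Cm^{d-\gamma}$ and $L^*(F)\ge m^{-\gamma}\sum_iL^*(F_i)-Cm^{d-\gamma}$.
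- $L^*\le L+1$, and $|EL(\mathcal U_n)-EL^*(\mathcal U_n)|\le Cn^\nu$ for $n\ge1$.
- $|EL(\mathcal U_{n+1})-EL(\mathcal U_n)|\le Cn^{\alpha-1}$ for $n\ge1$.

*Proof*

By (2), the sample is uniform. The upper bound then follows by the argument of Redmond and Yukich [2, 3], which we give in full.

Put $\phi(t)=t^{-\alpha}EL(P_t\cap Q)$, define $\phi^*$ likewise, and let $\eta(t)=t^{-\alpha}+t^{-1/d}$. For $t\ge1$, the third property gives $|\phi(t)-\phi^*(t)|\le C\eta(t)$, using Jensen's inequality if $\nu>0$. The second and third properties give
$$\phi^*(t)-Ct^{-\alpha}\le\phi(m^dt)\le\phi(t)+Ct^{-\alpha}.$$
Thus $|\phi(m^dt)-\phi(t)|\le C\eta(t)$ for every positive integer $m$. Comparing $\phi(j^d)$ and $\phi(k^d)$ with $\phi(j^dk^d)$ shows that $\phi(k^d)$ is a Cauchy sequence. Its limit $\beta$ satisfies $|\phi(k^d)-\beta|\le C\eta(k^d)$.

The first and fourth properties give (15) for $\ell_n=EL(\mathcal U_n)$. Take $k=\lceil n^{1/d}\rceil$, and let $N$ be Poisson with mean $k^d$. Then $E|N-n|\le Cn^{1-1/d}$, so
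$$|k^{d\alpha}\phi(k^d)-\ell_n|=|E\ell_N-\ell_n|\le Cn^{\alpha-1/d}.$$
Since $k^{d\alpha}=n^\alpha(1+O(n^{-1/d}))$, we obtain $|n^{-\alpha}\ell_n-\beta|\le C\eta(n)$.

For the last assertion, let $L(F)=L^*(F)=1$ for nonempty $F$, and let both vanish on $\emptyset$. All four properties hold with $C=1$. Here $n^{-\alpha}EL(\mathcal U_n)=n^{-\alpha}$, so $\beta=0$ and the bias is exactly $n^{-\alpha}$. This is not $O(n^{-1/(d+1)})$ when $\gamma>d^2/(d+1)$. □
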